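\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\RR{\mathbb{R}} \def\ZZ{\mathbb{Z}} \def\EE{\mathbb{E}}
\def\la{\langle} \def\ra{\rangle}
\def\e{\epsilon} \def\op{\mathrm{op}}

\begin{document}
\title{Complexity of Learning Convolutional Neural Networks: Overlapping Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU convolutional network with one hidden layer, one filter and unknown output
weights is known to be efficiently learnable when its patches overlap by less than
one half. In this paper we determine the statistical query complexity of this
problem for Gaussian inputs, noisy labels and every amount of overlap. For filter
length $k$ and stride $s$ it equals $\exp(\Theta(\Lambda))$, up to a polynomial in
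the input dimension $d$ and the inverse accuracy, where
$\Lambda=\min\{\sqrt k,\ \rho/\log(e+\rho/\log k)\}$ and $\rho=\lceil k/s\rceil$.
The upper bound is also a bound on the running time of a proper learner, and it
needs no assumption on the weights. At stride one the complexity is
$\exp(\Theta(\sqrt k))$, which is polynomial exactly when $k=O(\log^2 d)$.
The analysis rests on a trade-off: separating the shifts of a filter requires
polynomials of high degree only if the filter is concentrated on few frequencies.
\end{abstract}

\section{Introduction}

{\bf Convolutional neural networks} (CNNs) are standard tools for processing images
and speech. Their approximation power has been studied in detail
\cite{Zhou, Fang}. Much less is known about the computation needed to learn them,
even when the data come from a network with one hidden layer and one filter.

Such a network on $\RR^d$ has a filter length $2\le k\le d$, a stride
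$1\le s\le k$, and $n=\lfloor (d-k)/s\rfloor+1$ hidden units. Given a filter
$w\in\RR^k$, let $u_j=u_j(w)\in\RR^d$ carry $w$ in the coordinates
$js+1,\ldots,js+k$ and zeros elsewhere. The network computes
\begin{equation}\label{cnn}
f_{w,a}(x)=\sum_{j=0}^{n-1}a_j\,\sigma(\la u_j,x\ra),\qquad \sigma(t)=\max\{t,0\},
\end{equation}
with output weights $a\in\RR^n$. By homogeneity we take $|w|=1$, where $|\cdot|$ is
the Euclidean norm. Every input coordinate is seen by at most
$$\rho=\lceil k/s\rceil$$
units, and we call $\rho$ the {\bf overlap}.

Throughout, $x$ is standard Gaussian in $\RR^d$. For functions, $\|\cdot\|$ and
$\la\cdot,\cdot\ra$ refer to $L_2$ of this measure. The target belongs to
$$\mathfrak F_{d,k,s}=\{f_{w,a}:\ |w|=1,\ a\in\RR^n,\ \|f_{w,a}\|\le1\}.$$
As in \cite{GKM}, the label $y$ may carry centered noise that depends on the input:
\begin{equation}\label{noise}
\EE[y\mid x]=f(x),\qquad \operatorname{Var}(y\mid x)\le1 .
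\end{equation}
The task is to find $\hat f$ with $\|f-\hat f\|\le\e$.

Goel, Klivans and Meka \cite{GKM} learn the filter in polynomial time at every
stride when the output layer is known to be an average. Du and Goel \cite{DuGoel}
learn both layers in polynomial time when $s>k/2$, so that each patch has
coordinates of its own. This leaves the question of how hard it is to learn both
layers at smaller strides, including the most common stride $s=1$. Exhaustive
search over filters takes time $(d/\e)^{O(k)}$.

In this paper we give a subexponential algorithm for every stride and show that its
exponent is optimal, up to a constant factor, in the statistical query model
\cite{Kearns}.

\begin{definition}
A {\bf statistical query} of tolerance $\tau$ submits a function
$\phi:\RR^d\times\RR\to[-1,1]$ and receives an arbitrary number within $\tau$ of
$\EE\,\phi(x,y)$. A {\bf correlational query} of tolerance $\tau$ submits $g$ with
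$\|g\|\le1$ and receives an arbitrary number within $\tau$ of
$\EE[yg(x)]=\la f,g\ra$.
\end{definition}

For example, gradient descent on the square loss with inexact population gradients
uses only correlational queries, whatever model is trained.

\section{Main Results on the Complexity of Learning}

Both results are expressed through the exponent
\begin{equation}\label{Lambda}
\Lambda=\Lambda(k,s)=\min\left\{\sqrt k,\ \frac{\rho}{\log(e+\rho/\log k)}\right\}.
\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to
line, and constants in $O(\cdot)$ are absolute. Running time is counted in
operations on real numbers, with symmetric eigenvalue problems at polynomial cost.
The theorems are proved in Section \ref{proofs}. The first gives the algorithm.

\begin{thm}\label{upper}
Let $2\le k\le d$, $1\le s\le k$, $0<\e<1$ and $B=(d/\e)^Ce^{C\Lambda}$. There is a
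randomized algorithm which, for every $f\in\mathfrak F_{d,k,s}$ and all labels
satisfying \eqref{noise}, uses at most $B$ samples and time $B$, and with
probability at least $2/3$ returns $\hat w,\hat a$ with
$$\|f-f_{\hat w,\hat a}\|\le\e .$$
In place of samples it can use $B$ statistical queries, or $B$ correlational
queries, of tolerance $1/B$.
\end{thm}

\begin{remark}
Nothing is assumed about the filter or about the signs and sizes of the output
weights. The power of $d/\e$ does not depend on $k$ or $s$.
\end{remark}

The second theorem shows that $\Lambda$ is the right exponent. It allows unlimited
computation and an output of any form.

\begin{thm}\label{lower}
Let $k\ge2$, $d\ge2k$ and $1\le s\le k$. Suppose a randomized algorithm makes at
most $q\ge1$ adaptive statistical queries of tolerance $\tau\le1$ and, for every
$f\in\mathfrak F_{d,k,s}$ and all labels satisfying \eqref{noise}, achieves
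$\|f-\hat f\|\le ck^{-4}$ with probability at least $2/3$. Then
$$q\,\tau^{-2}\ge k^{-C}e^{c\Lambda}.$$
For correlational queries the same bound holds with noiseless labels and accuracy
$\|f-\hat f\|\le1/2$.
\end{thm}

\begin{remark}
For $d\ge2k$ the class is therefore learnable from statistical queries with
complexity polynomial in $d$ and $1/\e$ if and only if $\Lambda=O(\log d)$. In that
case it is also learnable in polynomial time. For bounded stride we have
$\Lambda\asymp\sqrt k$, and the condition reads $k=O(\log^2d)$. For long filters,
$k\ge d^{\,\Omega(1)}$, it reads $k/s=O(\log d)$.
\end{remark}

\section{Harmonic Analysis for Overlapping Patches}

This section states the lemmas behind the two theorems. The exponent $\sqrt k$
arises as follows. Suppose about $N$ shifts leave the filter nearly unchanged.
Polynomials of degree about $N$ tell these shifts apart, while averaging over them
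confines the filter to about $k/N$ frequencies. Whatever $N$ is, the polynomials of
degree $N$ in $k/N$ variables form a space of dimension $e^{O(\sqrt k)}$.

\subsection{Hermite expansions and moments of the hidden units}

Let $h_\ell$ be the orthonormal Hermite polynomials, and put
$h_\beta(x)=\prod_ih_{\beta_i}(x_i)$ for a multi-index $\beta$. We use the following
classical facts. For a unit vector $u$,
\begin{equation}\label{addition}
h_\ell(\la u,x\ra)=\sum_{|\beta|=\ell}\sqrt{\ell!/\beta!}\;u^\beta h_\beta(x).
\end{equation}
In the expansion $\sigma=\sum_\ell\sigma_\ell h_\ell$ we have
$\sum_\ell\sigma_\ell^2=1/2$, $\sigma_0^2=1/(2\pi)$, and
$\sigma_\ell^2=((\ell-3)!!)^2/(2\pi\,\ell!)$ for even $\ell\ge2$. Hence
$\sigma_\ell^2\ge c(\ell+1)^{-5/2}$ for all even $\ell$. For unit vectors $u,u'$,
\eqref{addition} gives
\begin{equation}\label{kernel}
\big\la\sigma(\la u,\cdot\ra),\sigma(\la u',\cdot\ra)\big\ra
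=\sum_{\ell\ge0}\sigma_\ell^2\la u,u'\ra^\ell .
\end{equation}

\begin{lem}\label{stable}
For every unit filter and $j\ne l$ we have $|u_j\pm u_l|\ge\sqrt2/k$. Moreover,
$$ck^{-3}|a|\le\|f_{w,a}\|\le\|a\|_1,\qquad
\|f_{w,a}-f_{w',a}\|\le\|a\|_1\,|w-w'| .$$
In particular every target satisfies $\|a\|_1\le A:=Ck^3\sqrt d$.
\end{lem}

A polynomial map $\Theta$ between Euclidean spaces has a unique form
$\Theta(u)=\sum_\ell\Theta_\ell\,u^{\otimes\ell}$, where $\Theta_\ell$ is linear on
symmetric tensors of order $\ell$. We measure it by
$$[\Theta]=\sum_\ell\|\Theta_\ell\|_\op .$$
This norm is invariant under rotations. It dominates the norm of each component of
$\Theta$, and it dominates $|\Theta(u)|$ for $|u|=1$. Also
$[\Theta\otimes\Theta']\le[\Theta][\Theta']$, because a symmetric tensor of order
$\ell+\ell'$ lies in the tensor product of the symmetric tensors of orders $\ell$
and $\ell'$. For a scalar polynomial $P=\sum_\beta c_\beta u^\beta$ we have
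$\|P_\ell\|_\op^2=\sum_{|\beta|=\ell}c_\beta^2\,\beta!/\ell!$. To such a $P$ we attach
$$g_P=\sum_{\ell\ \mathrm{even}}\sigma_\ell^{-1}\sum_{|\beta|=\ell}
c_\beta\sqrt{\beta!/\ell!}\;h_\beta .$$
By \eqref{addition} and orthonormality,
\begin{equation}\label{query}
\la f_{w,a},g_P\ra=\sum_ja_j\frac{P(u_j)+P(-u_j)}2,\qquad
\|g_P\|\le C(1+\deg P)^{5/4}[P].
\end{equation}

Next we localize. Pad $x$ on both sides with $2k$ independent standard Gaussian
coordinates. These can be simulated in samples and averaged out of queries. Fix a
unit $u_*=u_j$ and a coordinate $i_*$ with $u_*(i_*)\ne0$, and put
$$X=\{\pm u_l:\ u_l(i_*)\neq0\},\qquad b_{\pm u_l}=\tfrac12\,a_l\,u_l(i_*)^2 .$$
Let $T=4k$ and identify the coordinates $i_*-2k+1,\ldots,i_*+2k$ with $\ZZ/T\ZZ$.
Then $X$ consists of at most $2k$ unit vectors of $\RR^T$, each a cyclic shift of
$\pm u_*$. Applying \eqref{query} to $u(i_*)^2P(u)$, we see that for every
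polynomial $P$ on $\RR^T$ the {\bf moment}
\begin{equation}\label{moment}
\sum_{u\in X}b_uP(u)
\end{equation}
equals $\la f,g\ra$ for a known polynomial $g$ with $\|g\|\le C(1+\deg P)^{5/4}[P]$.

\subsection{Matrix pencils and probes}

One point of $X$ can be extracted from moments once we have well-conditioned
features. The following version of the matrix pencil method asks for a lower bound
on only one of the weights.

\begin{lem}\label{pencil}
Let $I\subset\RR^T$ be a finite set of unit vectors, $u_*\in I$, and
$\gamma,\Delta\in(0,1]$. Let $\{\varphi_u\}_{u\in I}$ be vectors whose Gram matrix
has its eigenvalues in $[\gamma^2,\gamma^{-2}]$. Let $c_u\in\RR$, and let
$\lambda_u\in[-1,1]$ satisfy $|\lambda_u-\lambda_{u_*}|\ge\Delta$ for $u\ne u_*$.
With $\psi_u=u\otimes\varphi_u$ put
$$M_0=\sum_{u\in I}c_u\psi_u\psi_u^\top,\qquad
M_1=\sum_{u\in I}c_u\lambda_u\psi_u\psi_u^\top .$$
Suppose we are given $\delta>0$ and matrices with
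$\|\hat M_i-M_i\|_\op\le\delta$ for $i=0,1$, and suppose that
$$\e':=\frac{100\,\delta}{|c_{u_*}|\gamma^4\Delta}\le1 .$$
Then we can list at most $2+2\|\hat M_0\|_\op/\delta$ vectors, each in time
polynomial in the size of the matrices, one of which is within $\e'$ of $u_*$ or
$-u_*$.
\end{lem}

\begin{definition}
A {\bf probe} of size $\mathcal N$ is a pair $(\omega,\varphi)$ of a scalar
polynomial and a polynomial map on $\RR^T$ with two properties. The number of
components of $\varphi$, the degree of $\omega\varphi$ and the norm
$[\omega\varphi]$ are at most $\mathcal N$. In one known orthonormal coordinate
system, each component of $\omega\varphi$ is an explicit sum of at most $\mathcal N$
monomials.

The probe {\bf $(\gamma,\vartheta)$-resolves} $u_*$ if $\omega(u_*)\ge1$ and there
is a set $I\subset X$ containing $u_*$ such that the Gram matrix of
$\{\varphi(u)\}_{u\in I}$ has its eigenvalues in $[\gamma^2,\gamma^{-2}]$, while
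$|\omega(u)\varphi(u)|\le\vartheta$ for $u\in X\setminus I$.
\end{definition}

The two terms in \eqref{Lambda} come from two constructions of probes. Neither
construction uses any knowledge of the target.

\begin{lem}\label{largestride}
Let $\Lambda_1=\log k+\rho/\log(e+\rho/\log k)$. There is an explicit probe of size
$e^{C\Lambda_1}$ which $(e^{-C\Lambda_1},0)$-resolves $u_*$ for every filter.
\end{lem}

\begin{lem}\label{anystride}
For $0<\vartheta<1$ one can compute, in time $(e^{\sqrt k}/\vartheta)^C$, a list of
$e^{C\sqrt k}$ probes of size $e^{C\sqrt k}/\vartheta$ such that, for every filter
and stride, one of them $(e^{-C\sqrt k},\vartheta)$-resolves $u_*$.
\end{lem}

\subsection{Nearly orthogonal networks}

For the lower bound we use filters that change slowly from one used position to the
next, together with output weights of alternating sign. The components of low degree
then nearly cancel. The components of high degree are nearly orthogonal for
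different filters.

\begin{lem}\label{family}
There are absolute constants $0<c_1\le1$ and $C_1$ with the following property. If
$d\ge2k$ and $\Lambda\ge C_1\log k$, then there are at least $e^{c_1\Lambda}$
networks $f_1,f_2,\ldots$ of the form \eqref{cnn}, all of the same norm, with
$$|\la f_i,f_{i'}\ra|\le e^{-c_1\Lambda}\|f_i\|^2\qquad(i\ne i').$$
Each has $|a|=1$ and at most $k$ nonzero output weights, and the corresponding units
are supported on the first $2k$ coordinates.
\end{lem}

\section{Comparison with Related Work}

For {\bf disjoint patches} and Gaussian inputs, Brutzkus and Globerson \cite{BG}
showed that gradient descent learns a filter followed by averaging. They also showed
that overlap creates bad local minima. Unknown output weights with disjoint patches
were treated in \cite{DLTPS, CaoGu}. The recent estimator of \cite{YSCF} also
concentrates on disjoint patches, and overlap is named there as a direction for
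further work.

For {\bf overlapping patches}, the results of \cite{DLT, GKM} assume average
pooling. The closest work is that of Du and Goel \cite{DuGoel}, who study exactly
the model \eqref{cnn} with $s>k/2$. They allow all bounded, symmetric and isotropic
input distributions, whereas we need Gaussian inputs. In return we cover all
strides.

General algorithms for {\bf fully connected} networks apply to \eqref{cnn}, but they
take time $(d/\e)^{O(n^2)}$ \cite{DK}, and here $n$ can be of order $d$. Faster
methods need additional hypotheses, such as well-conditioned tensor powers of the
weights \cite{ATV} or few negative output weights \cite{FewNeg}. Superpolynomial
query lower bounds for Gaussian inputs are known for fully connected networks
\cite{GGJKK, DKKZ} and for invariant networks with many filters \cite{Kiani}. The
cancellation of low degrees by alternating signs is due to \cite{DKKZ}, where all
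units lie in one plane. The translates of a finite filter are linearly independent,
so that configuration is not available here. The cancellation can only be
approximate, and Lemma \ref{largestride} limits its strength. For the class
$\mathfrak F_{d,k,s}$ we know of no earlier subexponential algorithm at small strides
and no earlier superpolynomial lower bound.

Several of our tools are borrowed. Lemma \ref{pencil} adapts the matrix pencil and
simultaneous diagonalization methods \cite{HuaSarkar, LRA}. Sumset growth, large
spectra and random sampling of almost periods are standard in additive combinatorics
\cite{TaoVu, CrootSisask}. Storing several directions in blocks of one long filter,
read at the block stride, is the device by which Fang, Feng, Huang and Zhou
\cite{Fang} realize ridge functions. In Lemma \ref{family} we combine it with a
discrete form of Ingham's product of box kernels \cite{Ingham}. The passage from
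nearly orthogonal functions to query lower bounds follows \cite{Szorenyi}, and the
use of two-valued labels to handle general queries follows \cite{BF, GGJKK}.

\section{Proof of the Main Results}\label{proofs}

We prove the five lemmas first and then the theorems. We write $G_\ell$ for the
matrix $(\la u_j,u_l\ra^\ell)_{j,l}$, which is positive semidefinite.

\subsection{Proving the lemmas on stability and pencils}

\begin{proof}[Proof of Lemma \ref{stable}]
Let $U$ be the signed shift of $\ell_2(\ZZ)$ with $Uu_j=\mp u_l$. The vectors
$U^ku_j$ and $u_j$ have disjoint supports, so
$\sqrt2=|U^ku_j-u_j|\le k|u_j\pm u_l|$. Thus $|\la u_j,u_l\ra|\le1-k^{-2}$.

Let $\ell$ be the least even integer above $k^2\log(4k)$. A row of $G_\ell$ has
fewer than $2k$ nonzero entries off the diagonal, each at most $1/(4k)$. So the
eigenvalues of $G_\ell$ are at least $1/2$, and \eqref{kernel} gives
$\|f_{w,a}\|^2\ge\sigma_\ell^2|a|^2/2\ge ck^{-6}|a|^2$. The other two inequalities
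hold because $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pencil}]
The Gram matrix of $\{\psi_u\}$ is the entrywise product of that of $\{\varphi_u\}$
with a positive semidefinite matrix having unit diagonal. By the Schur product
theorem its eigenvalues also lie in $[\gamma^2,\gamma^{-2}]$.

Let $\lambda$ run through a grid in $[-1,1]$ of mesh $\delta/\|\hat M_0\|_\op$, and
put $\hat W=\hat M_1-\lambda\hat M_0$. For each $\lambda$ solve the eigenvalue
problem
\begin{equation}\label{program}
\text{maximize }|\hat M_0p|\quad\text{subject to}\quad
|\hat Wp|^2+\delta^2|p|^2\le10\,\delta^2 .
\end{equation}
Arrange $\hat M_0p$ as a matrix with $T$ rows, and list its top left singular vector
$\hat u$.

Consider the grid point nearest to $\lambda_{u_*}$, and let
$W=M_1-\lambda_{u_*}M_0$. Then $\|\hat W-W\|_\op\le3\delta$. There is a unit vector
$p_*$ orthogonal to all $\psi_u$ with $u\ne u_*$ and satisfying
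$\la\psi_{u_*},p_*\ra\ge\gamma$. Since $Wp_*=0$, it is feasible in \eqref{program}.
Hence the maximizer $p$ satisfies
$$|\hat M_0p|\ge|c_{u_*}|\gamma^2-\delta\ge|c_{u_*}|\gamma^2/2 .$$
The constraint gives $|p|\le4$ and, by the Cauchy--Schwarz inequality,
$|Wp|\le|\hat Wp|+3\delta|p|\le10\delta$. As
$Wp=\sum_uc_u(\lambda_u-\lambda_{u_*})\la\psi_u,p\ra\psi_u$, we obtain
$$\Big(\sum_{u\ne u_*}c_u^2\la\psi_u,p\ra^2\Big)^{1/2}\le\frac{10\delta}{\gamma\Delta}.$$
So $\hat M_0p$ is within $10\delta/(\gamma^2\Delta)+4\delta$ of the line
$\RR\psi_{u_*}$, and the sine of its angle with that line is at most
$\theta=0.28\,\e'$.

Let $Z$ be the matrix $\hat M_0p$ scaled to unit Frobenius norm. Then
$\|Z\|_\op\ge\sqrt{1-\theta^2}$ and
$\|(\mathrm{Id}-u_*u_*^\top)Z\|_\op\le\theta$. The sine of the angle between $\hat u$
and $\RR u_*$ is therefore at most $\theta/\sqrt{1-\theta^2}\le2\theta$. This gives
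$\min_\pm|\hat u\pm u_*|\le3\theta\le\e'$.
\end{proof}

\subsection{Proving the lemma on large strides}

Convolutions and means on the circle are taken with respect to $dt/2\pi$.

\begin{lem}\label{hadamard}
For all integers $m\ge1$ and $\ell\ge2^{m+5}$, the eigenvalues of $G_\ell$ are at
least $\exp(-Cm2^m-C\rho/m)$.
\end{lem}

\begin{proof}
Extend $w$ by zeros and put
$\mu(t)=\sum_{i=1}^s|\sum_lw_{ls+i}\,e^{\mathrm ilt}|^2$. This is a nonnegative
trigonometric polynomial of degree less than $\rho$ with mean one, and
$\la u_j,u_l\ra$ is its Fourier coefficient of index $j-l$. So $G_\ell$ is a Toeplitz
matrix whose symbol is the convolution power $\mu^{*\ell}$, and its eigenvalues are
at least $\min\mu^{*\ell}$. This minimum is nondecreasing in $\ell$ and does not
change when $\mu$ is translated. We may thus assume $\mu(0)=\max\mu\ge1$.

By the Fej\'er--Riesz theorem, $\mu(t)=\mu(0)|Q(e^{\mathrm it})|^2$ for a polynomial
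$Q$ of degree less than $\rho$, with $|Q(1)|=1$ and $|Q|\le1$ on the unit disc. Put
$F(t)=-\log|Q(e^{\mathrm it})|^2\ge0$, so that $\mu\ge e^{-F}$. Bernstein's
inequality gives $|Q(r)|\ge1-\rho(1-r)$. Since $\log|Q|$ is subharmonic, for $r<1$
close to $1$ we have
$$\frac1{2\pi}\int_{-\pi}^\pi F(t)\frac{1-r^2}{|e^{\mathrm it}-r|^2}\,dt
\le-2\log(1-\rho(1-r)).$$
Divide by $1-r$ and let $r\to1$. Fatou's lemma yields
$\int_{-\pi}^\pi F(t)t^{-2}dt\le2\pi\rho$. Hence one of the numbers
$h=2^{-1},\ldots,2^{-m}$ satisfies $\int_h^{2h}F(t)\,dt\le8\pi\rho h^2/m$.

If $\theta\in[5h/2,7h/2]$ and $|t-\theta/2|\le h/4$, then $t$ and $\theta-t$ both lie
in $[h,2h]$. By Jensen's inequality,
$$\mu*\mu(\theta)\ge\alpha:=\frac h{4\pi}\exp(-32\pi\rho h/m),
\qquad\theta\in[5h/2,7h/2].$$
Let $J=\lceil4\pi/h\rceil\le14/h$. Every point of the circle equals $J\theta_0$
modulo $2\pi$ for some $\theta_0\in[11h/4,13h/4]$. In the integral for
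$(\mu*\mu)^{*J}(J\theta_0)$, keep the $J-1$ free variables within $h/(4J)$ of
$\theta_0$. The remaining one is then within $h/4$ of $\theta_0$, so
$$\min\mu^{*2J}\ge\alpha^J\Big(\frac h{4\pi J}\Big)^{J-1}\ge\exp(-Cm2^m-C\rho/m).$$
Since $2J\le2^{m+5}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{largestride}]
Put $z=\rho/\log k$, $m=\lceil\frac12\log_2(2+z)\rceil$ and $\ell=2^{m+5}$. We have
$\sqrt{2+z}\le C(1+z/\log(e+z))$ and $m\le C\log k$. Hence $\ell\log T$, $m2^m$ and
$\rho/m$ are all at most $C\Lambda_1$.

Take $\omega=1$, $\varphi(u)=2^{-1/2}(u^{\otimes\ell},u^{\otimes(\ell+1)})$ and
$I=X$. This probe has size $2T^{\ell+1}\le e^{C\Lambda_1}$. For coefficient vectors
$c^+,c^-$, the squared norm of $\sum_l(c_l^+\varphi(u_l)+c_l^-\varphi(-u_l))$ equals
$$\tfrac12(c^++c^-)^\top G_\ell(c^++c^-)+\tfrac12(c^+-c^-)^\top G_{\ell+1}(c^+-c^-).$$
By Lemma \ref{hadamard} this is at least $e^{-C\Lambda_1}(|c^+|^2+|c^-|^2)$. The
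largest eigenvalue of the Gram matrix is at most its trace $\#X\le2k$.
\end{proof}

\subsection{Proving the lemma on arbitrary strides}

Let $\mathcal G$ be the abelian group of the $8k$ signed cyclic shifts of $\RR^T$.
For $z\in\RR^T$ and $t>0$ define the set of almost periods and its size by
$$S_z(t)=\{U\in\mathcal G:\ |Uz-z|\le t\},\qquad N_z(t)=\#S_z(t).$$
We write $N=N_{u_*}$. The next two lemmas express the two sides of the trade-off.

\begin{lem}\label{growth}
Let $|z-u_*|\le1/4$ and $t\le1/2$. The elements of $S_z(t)$ shift by distinct
amounts in $(-k,k)$, and $N_z(2t)-1\ge2(N_z(t)-1)$. Consequently
\begin{equation}\label{linear}
N_z(t)-1\le\frac{2t}{t'}\,(N_z(t')-1),\qquad0<t\le t'\le1/2 .
\end{equation}
\end{lem}

\begin{proof}
If $U\in S_z(t)$, then $|Uu_*-u_*|\le1$, so $\la Uu_*,u_*\ra\ge1/2$. As $u_*$ is
supported on $k$ consecutive coordinates, the amount of the shift has a
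representative in $(-k,k)$, and it determines the sign of $U$.

Let $S\subset\ZZ$ be the set of these amounts. The sumset $S+S$ has at least
$2\#S-1$ elements, and they are distinct modulo $4k$. A product of two elements of
$S_z(t)$ lies in $S_z(2t)$, which proves the doubling inequality. Applying it $i$
times, where $2^it\le t'<2^{i+1}t$, gives \eqref{linear}.
\end{proof}

\begin{lem}\label{subspaces}
There is an explicit list $\mathcal E$ of $\exp(O(k^{1/3}\log k))$ subspaces of
$\RR^T$, invariant under $\mathcal G$ and depending only on $k$, such that for every
$0<t\le1/2$ some $E\in\mathcal E$ satisfies
$$\operatorname{dist}(u_*,E)\le4t,\qquad\dim E\le16k^{1/3}+\frac{16k}{N(t)} .$$
\end{lem}

\begin{proof}
Let $p=\lceil k^{1/3}\rceil$. For each choice of
$U_1,\ldots,U_p,V_1,\ldots,V_p\in\mathcal G$ form the circulant matrix
$W=p^{-2}\sum_{i,j}U_iV_j$. Put into $\mathcal E$ the span $E$ of the eigenvectors of
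$W^\top W$ with eigenvalue at least $1/4$. The orthogonal projection $\Pi$ onto $E$
commutes with $\mathcal G$, and $\dim E\le4\operatorname{tr}(W^\top W)$.

Now draw all $U_i,V_j$ independently and uniformly from $S_{u_*}(t)$. For every
outcome $|Wu_*-u_*|\le2t$. The vector $z=u_*-\Pi u_*$ has $|Wz|\le|z|/2$, so
$$|z|/2\le|z-Wz|=|(\mathrm{Id}-\Pi)(u_*-Wu_*)|\le2t .$$
The trace of $(U_iV_j)^\top U_{i'}V_{j'}$ is $\pm T$ if the two products shift by the
same amount, and zero otherwise. For $(i,j)\ne(i',j')$ the first case has probability
at most $1/N(t)$, by Lemma \ref{growth}. Hence
$\EE\operatorname{tr}(W^\top W)\le T(p^{-2}+1/N(t))$, and some outcome has the
required dimension.
\end{proof}

\begin{proof}[Proof of Lemma \ref{anystride}]
Let $\eta=2^{-i_0}$, where $i_0\ge1$ is the least integer with
$N(2^{-i_0})\le\sqrt k$. Lemma \ref{growth} gives $N(2^{-i})-1<2^{2-i}k$, so $i_0$
exists and $\eta\ge1/(8k)$. We handle the scales above $\eta$ by enumeration and
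those below $\eta$ by polynomials.

{\it Step 1: a center near $u_*$.} For $1\le i<i_0$, Lemma \ref{growth} gives
$$N(2^{-i})\ge2^{i_0-1-i}(N(2\eta)-1)\ge2^{i_0-i}\sqrt k/4,$$
because the integer $N(2\eta)$ exceeds $\sqrt k$. By Lemma \ref{subspaces} there are
$E_i\in\mathcal E$, with orthogonal projections $\Pi_i$, such that
\begin{equation}\label{dims}
|u_*-\Pi_iu_*|\le4\cdot2^{-i},\qquad\dim E_i\le16k^{1/3}+64\sqrt k\,2^{i-i_0}.
\end{equation}
Starting from $v_0=0$, we choose vectors $v_i$ with $|v_i-u_*|\le5\cdot2^{-i}$. Given
$v_{i-1}$, the point $\Pi_iu_*$ lies in the ball of $E_i$ with center $\Pi_iv_{i-1}$
and radius $10\cdot2^{-i}$. A cubic lattice of mesh $2^{-i}/\sqrt{\dim E_i}$ provides
a $2^{-i}$-net of this ball with $C^{\dim E_i}$ points. Let $v_i$ be the net point
nearest to $\Pi_iu_*$.

Let $v$ be a unit vector nearest to $v_{i_0-1}$. Then
$$|v-u_*|\le R:=20\eta .$$
Without knowing $u_*$, we run through all $i_0\le\log_2(8k)$, all sequences in
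$\mathcal E$ obeying the dimension bounds in \eqref{dims}, and all net points. This
lists $\exp(O(k^{1/3}\log^2k+\sqrt k))=e^{O(\sqrt k)}$ pairs, among which is $(v,R)$.

{\it Step 2: a subspace that separates the shifts.} Put $t_\nu=16^{-\nu}\eta$. Since
$N\ge1$, there is a least $\nu\ge0$ with $N(t_\nu)\le256N(t_{\nu+1})$. By minimality,
$N(t_\nu)\le256^{-\nu}\sqrt k$. So the number
$$\alpha=\frac{16^{-\nu}\sqrt k}{N(t_\nu)}\qquad\text{satisfies}\qquad
16^\nu\le\alpha\le\sqrt k .$$
Apply Lemma \ref{subspaces} with $t=t_{\nu+1}$. We get $E\in\mathcal E$, with
projection $\Pi$, such that $z=\Pi u_*$ has $|z-u_*|\le t_\nu/4$ and
\begin{equation}\label{D}
D:=\dim E\le16k^{1/3}+4096\cdot16^\nu\alpha\sqrt k\le C\alpha^2\sqrt k .
\end{equation}
We have $N_z(t)\le N(t+t_\nu/2)$. Thus $N_z(t_\nu/2)\le N(t_\nu)$ and
$N_z(\eta/2)\le\sqrt k$.

Write $\eta_0=\eta/\sqrt k$, so that $\alpha\eta_0=t_\nu/N(t_\nu)$. Inequality
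\eqref{linear} with $t'=t_\nu/2$ shows that $N_z(t)=1$ for $t\le\alpha\eta_0/4$. With
$t'=\eta/2$ it shows that $N_z(t)-1\le4t/\eta_0$ for $t\le\eta/2$. For $t>\eta/2$ we
use $N_z(t)\le8k$. Together these give $N_z(t)-1\le32(t/\eta_0)^2$ for all
$t\ge\alpha\eta_0/4$. Therefore
\begin{equation}\label{energy}
\sum_{U\in\mathcal G\setminus\{\mathrm{Id}\}}|Uz-z|^{-4}
=\int_{\alpha\eta_0/4}^\infty\frac{4(N_z(t)-1)}{t^5}\,dt
\le\frac{1024\,k^2}{\alpha^2\eta^4}.
\end{equation}
Set $h=\lceil1100\sqrt{k/\alpha}\,\rceil$ and $J=4h$. By \eqref{D},
\begin{equation}\label{count}
J\le C\sqrt k,\qquad
\log\binom{D+J}J\le J\log\frac{e(D+J)}J
\le C\sqrt k\,\frac{1+\log\alpha}{\sqrt\alpha}\le C\sqrt k .
\end{equation}

{\it Step 3: the probe.} Let $m=\lfloor R^{-2}\rfloor\le k^2$ and
$M=\lceil(J+\log(1/\vartheta))/2\rceil$. Define
$$\kappa(u)=\Big(\frac{1+\la v,u\ra}2\Big)^m,\qquad\xi(u)=\frac{\Pi(u-v)}{8R}\in E,$$
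$$\omega=\Big(\frac43\,\kappa\Big)^{J+M},\qquad\varphi=(1,\xi)^{\otimes J}.$$
Here $\varphi$ takes values in the symmetric tensors over $\RR\oplus E$, a space of
dimension $\binom{D+J}J$. Our list consists of these probes, for all $(v,R)$ from
Step 1 and all $E\in\mathcal E$ and $J$ obeying the two bounds $C\sqrt k$ in
\eqref{count}.

To bound the norm, let $\pi_i=2^{-m}\binom mi$ and split
$u-v=(\la v,u\ra-1)v+u^\perp$ with $u^\perp\perp v$. The map $\la v,u\ra^iu^\perp$ has
norm $(i+1)^{-1/2}$. Moreover
$\sum_i|\pi_{i-1}-\pi_i|=2\max_i\pi_i\le2/\sqrt{m+1}$ and
$\sum_i\pi_i/(i+1)\le2/(m+1)$. Hence
$$[\kappa(u)(u-v)]\le\sum_i|\pi_{i-1}-\pi_i|+\sum_i\frac{\pi_i}{\sqrt{i+1}}
\le\frac{2+\sqrt2}{\sqrt{m+1}}\le4R .$$
As $[\kappa]=1$, the map $\Theta=\kappa\cdot(1,\xi)$ has $[\Theta]\le3/2$. Since
$\omega\varphi=(4/3)^{J+M}\kappa^M\Theta^{\otimes J}$, we get
\begin{equation}\label{probe}
[\omega\varphi]\le2^J(4/3)^M,\qquad
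|\omega(u)\varphi(u)|\le2^J(4\kappa(u)/3)^M\quad\text{for }|u|=1 .
\end{equation}
Each component of $\omega\varphi$ has degree at most $(m+1)(J+M)$. It is a polynomial
in $\la v,u\ra$ and at most $D$ further orthonormal coordinates, and its degree in
the latter is at most $J$. So the probe has size $e^{C\sqrt k}/\vartheta$, and it can
be expanded in time polynomial in this size.

Take $I=\{u\in X:|u-v|\le4R\}$. On the unit sphere $\kappa(u)=(1-|u-v|^2/4)^m$. So
$\kappa(u_*)\ge1-mR^2/4\ge3/4$ and $\omega(u_*)\ge1$. For $u\in X\setminus I$, the
bounds $m\ge R^{-2}-1$ and $|u-v|\le2$ give
$$\kappa(u)\le\exp\big(1-|u-v|^2/(4R^2)\big)\le e^{-3}.$$
Then \eqref{probe} yields $|\omega(u)\varphi(u)|\le2^Je^{-2M}\le\vartheta$.

{\it Step 4: the Gram matrix.} For $u\in I$ we have $|\xi(u)|\le1/2$, so the largest
eigenvalue is at most $2k(5/4)^J$. For the smallest we use the Jackson kernel. Let
$Z$ be the polynomial of degree $2(h-1)$ defined by
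$$Z(\sin^2\theta)=\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^4 .$$
Then $Z(0)=1$ and $0\le Z(t^2)\le(ht)^{-4}$ for $0<t\le1$. Consider the symmetric
matrix
$$\mathcal Z=\big(Z(|\xi(u)-\xi(u')|^2)\big)_{u,u'\in I}.$$
If $u=Uu_*$ and $u'=U'u_*$, then $|\xi(u)-\xi(u')|=|U^{-1}U'z-z|/(160\eta)\le1$. By
\eqref{energy}, the entries off the diagonal in any row sum to at most
$$\Big(\frac{160\eta}h\Big)^4\frac{1024\,k^2}{\alpha^2\eta^4}\le\frac12 .$$
So the eigenvalues of $\mathcal Z$ are at least $1/2$.

We have $\mathcal Z_{u,u'}=\la B_u,\varphi(u')\ra$, where $B_u$ is the symmetric
tensor of the homogeneous polynomial of degree $J$
$$Q_u(y_0,\ldots,y_D)=y_0^J\,Z\Big(y_0^{-2}\sum_{i=1}^D(y_i-y_0\,\xi_i(u))^2\Big).$$
All roots of $Z$ are positive. So the absolute values of its coefficients sum to
$Z(-1)=(\mathrm U_{h-1}(\sqrt2)/h)^4\le3^J$, where $\mathrm U_{h-1}$ is the Chebyshev
polynomial of the second kind. On the unit sphere of $\mathbb C^{D+1}$ the sum over
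$i$ has modulus at most $5/4$, and hence $|Q_u|\le3^J(5/4)^{J/2}\le4^J$.

The monomials $y^\beta$ of degree $J$ are orthogonal on that sphere, with mean square
$(\beta!/J!)/\binom{D+J}J$ \cite[Section 1.4]{Rudin}. Therefore
$|B_u|^2\le\binom{D+J}J16^J$. For any coefficients $c=(c_u)_{u\in I}$ it follows that
$$\frac{|c|^2}4\le|\mathcal Zc|^2
\le2k\binom{D+J}J16^J\,\Big|\sum_{u\in I}c_u\varphi(u)\Big|^2 .$$
By \eqref{count}, the smallest eigenvalue of the Gram matrix is at least
$e^{-C\sqrt k}$.
\end{proof}

\subsection{Proving the lemma on nearly orthogonal networks}

We first build a window as a convolution of box filters.

\begin{lem}\label{window}
Let $1\le K\le H$ be integers. There is a unit vector $p=(p_0,\ldots,p_P)$ with
$P\le5H(1+\log K)$ whose autocorrelation $r(j)=\sum_lp_lp_{l+j}$ takes values in
$[0,1]$ and satisfies
\begin{align}
\sum_{i\in\ZZ}r(j+iH)&\le34&&\text{for all }j\in\ZZ,\label{progression}\\
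\sum_{j\in\ZZ}(-1)^jr(j)^{\ell+1}&\le800He^{-H}&&\text{for }1\le\ell+1\le K/20 .
\label{cancel}
\end{align}
\end{lem}

\begin{proof}
For $\nu=1,\ldots,H$ let $n_\nu=\lceil5\min\{K,H/\nu\}\rceil$. Let $\tilde p$ be the
convolution of the uniform distributions on the sets $\{0,\ldots,n_\nu-1\}$, and put
$p=\tilde p/|\tilde p|$. Then
$$P=\sum_\nu(n_\nu-1)\le5\int_0^H\min\{K,H/t\}\,dt=5H(1+\log K).$$
The variance of $\tilde p$ is at most $\sum_\nu(6H/\nu)^2/12\le5H^2$. By Chebyshev's
inequality, half of its mass lies on at most $8H$ integers. Hence
$|\tilde p|^2\ge1/(32H)$ and $\sum_jr(j)=|\tilde p|^{-2}\le32H$.

Convolution preserves log-concavity of positive finite sequences \cite{Hoggar}. So
the even sequence $r$ is nonincreasing in $|j|$. At most two terms in
\eqref{progression} have their index in $(-H,H)$. Each other term is at most the
average of $r$ over the $H$ consecutive integers that start at its index and run
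toward zero. These blocks are disjoint, so the sum is at most $2+32$.

Let $\mu(t)=|\sum_lp_le^{\mathrm ilt}|^2$. It has mean one and is at most $32H$. The
Fourier transform of the $\nu$-th box has modulus at most
$\min\{1,\pi/(n_\nu|t|)\}$ on $[-\pi,\pi]$. For $\pi/K\le|t|\le\pi$ this is at most
$1/5$ whenever $\nu\le H|t|/\pi$. As $\log25>\pi$, we obtain
$$\mu(t)\le32H\cdot25^{1-H|t|/\pi}\le800He^{-H|t|},\qquad\pi/K\le|t|\le\pi .$$
So $\tilde\mu(t)=\mu(t)\exp(\frac H2(|t|-\pi/K)_+)$ is bounded by $800H$ on
$[-\pi,\pi]$, and its mean is at most $1+1600/\pi\le511$.

The left side of \eqref{cancel} equals $\mu^{*(\ell+1)}(\pi)$. If
$t_0,\ldots,t_\ell\in[-\pi,\pi]$ sum to $\pi$ modulo $2\pi$, then
$\sum_i(|t_i|-\pi/K)_+\ge0.95\pi$. Hence
$$\mu^{*(\ell+1)}(\pi)\le e^{-0.475\pi H}\tilde\mu^{*(\ell+1)}(\pi)
\le e^{-0.475\pi H}\cdot800H\cdot511^{H/20}\le800He^{-H}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{family}]
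Put $H=20\lfloor\Lambda/2400\rfloor$. Since $C_1\log k\le\Lambda\le\sqrt k$, a large
$C_1$ makes both $k$ and $H/\log k$ as large as we need. We first choose a multiple
$K\le H$ of $20$, a multiple $s'\ge3$ of $s$, an integer $1\le m\le s'$ and
$\theta\in(0,1)$ such that, with $P$ from Lemma \ref{window},
\begin{equation}\label{params}
(P+(m-1)H+1)\,s'\le k,\qquad ms'\theta^2\ge H/24,\qquad\theta^{K/20}\le e^{-H/30}.
\end{equation}

If $\rho\le k^{1/4}$, take $s'=s$, $m=1$, $\theta=k^{-1/4}$ and
$K=20\lceil H/\log k\rceil$. As $H\le\rho$, we have
$1+\log K\le5\log(e+\rho/\log k)$. So
$P+1\le30H\log(e+\rho/\log k)\le\rho/4\le k/s$. Also $s\theta^2\ge k^{1/4}\ge H$ and
$\theta^{K/20}\le e^{-H/4}$.

If $\rho>k^{1/4}$, take $K=H$, $\theta=1/2$ and $m=\lceil\log k\rceil$. Now
$\log(e+\rho/\log k)\ge\frac15\log k$, and so
$$P+(m-1)H+1\le12H\log k\le\rho/2\le k/s .$$
Let $s'$ be the largest multiple of $s$ not exceeding $k/(12H\log k)$. Since
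$H\le\sqrt k$, we have $s'\ge k/(24H\log k)\ge m\geq 3$ and $ms'\ge k/(24H)$. As
$H\le\sqrt k/120$, the last quantity is at least $H$. Thus \eqref{params} holds in
both cases.

For an orthonormal system $Y=(y_0,\ldots,y_{m-1})$ in $\RR^{s'}$, let $w^Y\in\RR^k$
consist of the consecutive blocks
$$m^{-1/2}\sum_{i=0}^{m-1}p_{l-iH}\,y_i\in\RR^{s'},\qquad l=0,\ldots,P+(m-1)H,$$
followed by zeros. For $0\le j\le P$ let $u^Y_j\in\RR^d$ be $w^Y$ shifted by $js'$.
These are units of the network, because $s$ divides $s'$ and $Ps'\le k\le d-k$. Define
$$f_Y(x)=\sum_{j=0}^P(-1)^jp_j\,\sigma(\la u_j^Y,x\ra).$$
Its output weights have norm one and at most $P+1\le k$ nonzero entries. Directly from
the definition,
\begin{equation}\label{cross}
\la u_j^Y,u_{j'}^{Y'}\ra=\frac1m\sum_{i,i'}r(j-j'+(i-i')H)\,\la y_i,y'_{i'}\ra .
\end{equation}
For $Y'=Y$ this equals $r(j-j')$. Hence $|w^Y|=1$. By \eqref{kernel} the norm
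$\|f_Y\|$ does not depend on $Y$, and by Lemma \ref{stable} it is at least $ck^{-3}$.

Let $Y$ be the first $m$ columns of a Haar random matrix in $SO(s')$. For fixed $Y'$,
the expression \eqref{cross} is a linear function of this matrix with mean zero. By
\eqref{progression} and $0\le r\le1$, its Lipschitz constant in the Frobenius norm is
at most $\sqrt{34/m}$. A $1$-Lipschitz function on $SO(s')$ deviates from its mean by
more than $t$ with probability at most $2\exp(-(s'-2)t^2/24)$
\cite[Theorem 5.17]{Meckes}. By \eqref{params}, the modulus of \eqref{cross} thus
exceeds $\theta$ with probability at most $2e^{-cH}$. There are at most $2k$ values
of $j-j'$. A union bound therefore gives at least $e^{cH}$ systems, with a smaller
$c$, such that $|\la u_j^Y,u_{j'}^{Y'}\ra|\le\theta$ for all $j,j'$ and all distinct
$Y,Y'$ among them.

Put $V_\ell^Y=\sum_j(-1)^jp_j(u_j^Y)^{\otimes\ell}$. By \eqref{kernel},
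$$\la f_Y,f_{Y'}\ra=\sum_\ell\sigma_\ell^2\,\la V_\ell^Y,V_\ell^{Y'}\ra .$$
For $\ell<K/20$, \eqref{cancel} gives
$|V_\ell^Y|^2=\sum_j(-1)^jr(j)^{\ell+1}\le800He^{-H}$. For $\ell\ge K/20$ we have
$|\la V_\ell^Y,V_\ell^{Y'}\ra|\le\|p\|_1^2\,\theta^\ell\le ke^{-H/30}$. Therefore
$$|\la f_Y,f_{Y'}\ra|\le Ck^7e^{-H/30}\,\|f_Y\|^2 .$$
Since $H\ge\Lambda/240$, the lemma follows for small $c_1$ and large $C_1$.
\end{proof}

\subsection{Proving the main results}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $L=\Lambda+\log(d/\e)$. We describe the algorithm with correlational queries. It
first lists candidate filters and then fits the output weights.

Suppose $\|f\|>\e/2$. By Lemma \ref{stable} some unit $u_*=u_j$ has
$|a_j|\ge\e/(2d)$, and some coordinate has $u_*(i_*)^2\ge1/k$. So
$|b_{u_*}|\ge\e/(4dk)$. The algorithm tries every $i_*$.

Draw $\zeta$ uniformly from the unit sphere of $\RR^T$, and put
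$\lambda_u=\la\zeta,u\ra$ and $\Delta=1/(40k^3)$. For a unit vector $z$, the
probability that $|\la\zeta,z\ra|\le t$ is at most $t\sqrt T$. The points of $X$ are
at least $1/k$ apart. So, with probability at least $9/10$, we have
$|\lambda_u-\lambda_{u_*}|\ge\Delta$ for all $u\in X\setminus\{u_*\}$.

Use Lemma \ref{anystride} if $\Lambda=\sqrt k$, and Lemma \ref{largestride}
otherwise. Let $\gamma=e^{-O(L)}$ be the constant given by that lemma, and set
$$\delta=\frac{\e}{4A}\cdot\frac{\e}{4dk}\cdot\frac{\gamma^4\Delta}{100},\qquad
\vartheta=\sqrt{\frac{\delta}{2A}} .$$
We obtain $e^{O(L)}$ probes of size $e^{O(L)}$, one of which
$(\gamma,\vartheta)$-resolves $u_*$. For each probe, with
$\psi_u=u\otimes\varphi(u)$, consider the matrices
$$\sum_{u\in X}b_u\,\omega(u)^2\psi_u\psi_u^\top,\qquad
\sum_{u\in X}b_u\lambda_u\,\omega(u)^2\psi_u\psi_u^\top .$$
Their entries are moments \eqref{moment} of polynomials whose degree, norm and number
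of monomials are $e^{O(L)}$. So $e^{O(L)}$ queries of tolerance $e^{-O(L)}$ give both
matrices within $\delta/2$ in operator norm. We pass these estimates to
Lemma \ref{pencil}.

For the resolving probe, the terms with $u\notin I$ contribute at most
$A\vartheta^2=\delta/2$. Thus Lemma \ref{pencil} applies with $c_u=b_u\omega(u)^2$
and $\e'\le\e/(4A)$. From every listed vector take both signs and all windows of $k$
consecutive coordinates, and normalize the nonzero ones. Add one arbitrary unit
filter. We get $e^{O(L)}$ candidates, and one of them is within $\e/(2A)$ of $w$.

For a candidate $w'$, let $\mathcal P_{w'}$ be the orthogonal projection onto the
span of the functions $\sigma(\la u_l(w'),\cdot\ra)$. By Lemma \ref{stable}, some
candidate satisfies $\|f-\mathcal P_{w'}f\|\le\e/2$. This is also true, trivially,
when $\|f\|\le\e/2$. The Gram matrix of these functions is known from
\eqref{kernel}, and its eigenvalues are at least $ck^{-6}$. So $n$ queries of
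tolerance $c\e^2/(k^3\sqrt d)$ and one linear system give weights $a'$ with
$\|f_{w',a'}-\mathcal P_{w'}f\|\le\e^2/16$.

Return the fitted network $f_{\hat w,\hat a}$ of largest norm. Then
$\|\mathcal P_{\hat w}f\|\ge\|\mathcal P_{w'}f\|-\e^2/8$ for every candidate $w'$.
Since $\|f\|\le1$, this implies $\|f-\mathcal P_{\hat w}f\|^2\le\e^2/4+\e^2/4$. Hence
$\|f-f_{\hat w,\hat a}\|\le\e$.

It remains to simulate the queries. Each query $g$ is either a ReLU unit or an
explicit Hermite expansion with $e^{O(L)}$ terms, degree $e^{O(L)}$ and $\|g\|\le1$.
For a polynomial, the Hermite recurrence gives $\|x_ig\|\le2\sqrt{1+\deg g}\,\|g\|$.
For a ReLU unit, $\|x_ig\|\le\sqrt3$. With $|f(x)|\le A|x|$ and \eqref{noise} we
conclude that $\EE[y^2g(x)^2]\le V$ for a known $V=e^{O(L)}$.

Clipping $yg(x)$ at the levels $\pm2V/\tau$ changes its mean by at most $\tau/2$. So
a correlational query of tolerance $\tau$ is answered by one statistical query of
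tolerance $\tau^2/(4V)$. By Hoeffding's inequality, $e^{O(L)}$ fresh samples per
query answer all of these correctly with probability at least $9/10$. The total time
is $e^{O(L)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
If $\Lambda<C_1\log k$, the claim holds for large $C$ because $q\tau^{-2}\ge1$.
Otherwise take the networks $f_i$ of Lemma \ref{family}. Put
$\bar f_i=f_i/\|f_i\|$ and $\beta=e^{-c_1\Lambda}$. Enlarging $C_1$, we have
$e^{-k}\le\beta<1/2$. We may assume $\tau^2\ge8\beta$, since otherwise the claim
already holds.

Let $\|g\|\le1$, and let $q_g$ be the number of indices with
$|\la\bar f_i,g\ra|>\tau/2$. Summing these functions with suitable signs and applying
the Cauchy--Schwarz inequality gives $q_g^2\tau^2/4\le q_g+q_g^2\beta$. Hence
\begin{equation}\label{few}
q_g\le8/\tau^2 .
\end{equation}

For correlational queries the targets are the $\bar f_i$, and we call $0$ the default
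answer. By \eqref{few} it is admissible for all but $8/\tau^2$ targets.

For statistical queries the targets are $F_i=f_i/(3k)$. By Lemma \ref{stable},
$ck^{-4}\le\|F_i\|\le1$. Let $\Omega$ be the event $x_1^2+\cdots+x_{2k}^2\le8k$. Its
complement has probability at most $e^{-k}$, by the Chernoff bound. On $\Omega$ we
have $|F_i|\le\sqrt k\sqrt{8k}/(3k)\le1$. Let the label be $\pm1$ with mean $F_i(x)$
on $\Omega$, and let it equal $F_i(x)$ outside $\Omega$. Then \eqref{noise} holds.
Given a query $\phi$, put $\phi_\pm(x)=\frac12(\phi(x,1)\pm\phi(x,-1))$. Then
$$\big|\EE\,\phi(x,y)-\EE[\mathbf 1_\Omega\phi_+]\big|
\le|\la\bar f_i,\mathbf 1_\Omega\phi_-\ra|+e^{-k}.$$
Since $e^{-k}\le\beta\le\tau/2$, the default answer $\EE[\mathbf 1_\Omega\phi_+]$ is
again admissible for all but $8/\tau^2$ targets.

In either model, let the oracle give the default answer whenever it is admissible.
Fix the random choices of the algorithm. All but $8q/\tau^2$ targets lead to the same
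sequence of default answers, and hence to the same output. The distance between two
targets is at least $\sqrt{2-2\beta}>1$ times their common norm. So, if the constant
$c$ in the accuracy is small, this output is accurate for at most one target.

There are at least $1/\beta$ targets. Averaging over them and over the random choices
gives $2/3\le(8q\tau^{-2}+1)\beta$. Thus $q\tau^{-2}\ge e^{c_1\Lambda}/14$.
\end{proof}

\section{Conclusion and Discussion}

We have found how the cost of learning a CNN with one filter from Gaussian inputs
depends on the filter length and the stride. Up to polynomial factors the statistical
query complexity is $\exp(\Theta(\Lambda))$, and a proper algorithm attains this
bound in running time. The exponent grows almost linearly with the overlap until it
reaches $\sqrt k$. Further reduction of the stride changes it by at most a constant
factor.

The lower bound concerns query algorithms, and for general queries it uses label
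noise that depends on the input. It does not exclude a faster method that exploits
exact labels in a nonlinear way. Other natural questions are the exact exponent for
filters on two-dimensional grids and its dependence on the number of filters.

\end{document}
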